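# Light-cone forecasting of partially observed lattice systems: a short memory suffices on the line but not in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-temporal data are commonly forecast from a small window of past observations around each site. However, when part of the state is hidden, the known general guarantees require a memory that grows with the size of the system. We determine when this growth can be avoided for deterministic local dynamics with $q$ states per site and an arbitrary binary observation at each site. In one spatial dimension, a single rule reading a past cone of depth $\ell$ has error rate $O(\log q/\log\ell)$ on every orbit and for every system size, and this order is optimal. No mixing or observability is assumed. In dimension $d\ge2$, a system of side $N$ can require a memory of order $N^d\log q$, even for rules that read entire frames. We also obtain the minimax number of forecasting mistakes in every dimension, up to constant factors. The one-dimensional argument extends to noisy observations and to linear and polynomial systems with real states.

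## 1 Introduction

Forecasting a spatially extended system from data requires choosing which past observations to use. The usual choice is local: the next value at a site is predicted from a few recent frames near that site. Reconstructed local states [14], [15], light-cone methods [9], [22], and parallel reservoir computers [16] all follow this principle. Its appeal is that the predictor does not grow with the system. Local operators learned on one lattice have also been observed to work on lattices of other sizes [2].

If the full state is observed, the principle follows from the finite speed at which information propagates. Suppose instead that some variables are hidden. The observations then need not obey a local law, and the missing information has to be recovered from their past.

Two kinds of theorems say how much past is enough. Delay embedding theorems [24], [21] ask for a number of coordinates proportional to the dimension of the attractor. Sharan, Kakade, Liang and Valiant [23] show that a hidden Markov model with $n$ states can be predicted with excess logarithmic loss $\varepsilon$ from its last $(\log n)/\varepsilon$ observations; see [26] for recent work on continuous state spaces. For an extended system, both requirements scale with the volume.

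Guarantees that do not depend on the volume are available under further assumptions. Local filters are accurate when correlations decay [18], [20]. Local estimators are nearly optimal on amenable graphs when a random fraction of the hidden variables is revealed [6]. Neither assumption covers an arbitrary deterministic system in which some variables are never observed. To our knowledge, the following question has remained open.

> *Can every partially observed system with local deterministic dynamics be forecast accurately from a window whose size does not depend on the size of the system?*

This paper settles the question for finite state spaces, that is, for cellular automata. The answer is yes on the line, where the necessary and sufficient depth for error rate $\varepsilon$ is $q^{\Theta(1/\varepsilon)}$. It is no in every higher dimension.

### 1.1 Setting

Let $V_N=(\mathbb Z/N\mathbb Z)^d$ and $q\ge2$. A *system* with at most $q$ states consists of a set $\Sigma$ with $|\Sigma|\le q$, a local map $f:\Sigma^{\{-1,0,1\}^d}\to\Sigma$, and an observation map $\phi:\Sigma\to\{0,1\}$. An initial configuration $X_0=x\in\Sigma^{V_N}$ generates
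$$
X_{t+1}(v)=f\big((X_t(v+e))_{e\in\{-1,0,1\}^d}\big),\qquad Y_t(v)=\phi(X_t(v)).\tag{1}
$$
We call $Y_t$ the *frame* at time $t$.

A *forecaster* $p$ sees $Y_0,\dots,Y_{t-1}$ and outputs $p_t\in[0,1]^{V_N}$. Here $p_t(v)$ is the probability with which it predicts $Y_t(v)=1$. Its expected number of mistakes per site is
$$
L_T(p,x)=\sum_{t=0}^{T-1}\frac1{N^d}\sum_{v\in V_N}|p_t(v)-Y_t(v)|.
$$
The *minimax mistake bound* is
$$
M_d(T,N,q)=\max_{(f,\phi)}\ \min_p\ \max_x\ L_T(p,x).
$$
Thus, the forecaster knows the system but not its state. Unknown systems are treated in Section 4.

A *rule of memory* $\ell$ is a forecaster $p_t=G(Y_{t-\ell},\dots,Y_{t-1})$ with $G$ independent of $t$. Frames at negative times are replaced by zeros. Such a rule may read all sites and may treat each site differently. Every orbit is eventually periodic, so we can define the *minimax error rate*
$$
E_d(\ell,N,q)=\max_{(f,\phi)}\ \min_G\ \max_x\ \lim_{T\to\infty}\frac{L_T(G,x)}T .
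$$

### 1.2 Contributions and Outline

Counting initial configurations, as in [12] and [23], gives $M_d\le N^d\log q$ and $E_d\le N^d\log q/\ell$. These bounds make no use of locality. We prove that, for $q$ larger than a constant,
$$
M_1(T,N,q)\asymp\min\Big\{T,\ \frac{T\log q}{\log T},\ N\log q\Big\},\qquad
M_d(T,N,q)\asymp\min\{T,\ N^d\log q\}\quad(d\ge2).
$$
For memories $\ell$ up to a constant multiple of $N^d\log q$, we also prove that
$$
E_1(\ell,N,q)\asymp\min\Big\{1,\frac{\log q}{\log \ell}\Big\},\qquad E_d(\ell,N,q)\asymp1\quad(d\ge2).
$$
On the line, the upper bound is attained by a translation-invariant rule that reads only a past cone and does not depend on $N$.

The role of the dimension can be understood informally. To surprise the forecaster at many sites in one frame, the system can deliver one hidden bit to all of them simultaneously. Copies of this bit must have density at least of order $s^{-d}$ when the delivery is $s$ steps away. One delivery per frame then takes about $\sum_s s^{-d}$ bits of storage per site, and this series diverges only for $d=1$. Our upper bound shows that no encoding of the hidden bits avoids the divergence.

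Section 2 states the multiscale inequality behind the upper bound. Section 3 contains the main theorems and discusses their assumptions. Section 4 explains how to forecast when the system is unknown. Appendix A proves the upper bounds, and Appendix B constructs the systems for the lower bounds.

## 2 Information functions on light cones

### 2.1 Notations

We write $\log$ for the logarithm in base two and $H$ for Shannon entropy in bits. Intervals are intervals of integers. The notation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $d$.

In this section, $d=1$. For a speed $c>1$ and an integer $\tau\ge1$, the past cone of the point $(\tau,0)$ is
$$
\mathcal C_\tau=\{(s,u)\in\mathbb Z^2:\ 0\le s<\tau,\ |u|\le c(\tau-s)\}.
$$

**Assumption 2.1.** The speed $c>1$ and the depth $\ell\in\mathbb N$ satisfy $\gamma J>2$, where $\gamma=1-1/c$ and $J=\lfloor\log\ell\rfloor$.

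Under this assumption, we set
$$
\eta=\frac4{\gamma J-2}.
$$

### 2.2 Definition and examples

We work with two disjoint families of indices. An *initial cell* $u\in\mathbb Z$ stands for $X_0(u)$. An *observation* $(t,u)\in\mathbb N_0\times\mathbb Z$ stands for $Y_t(u)$. For a function $h$ on finite sets of indices, we write $h(A\mid B)=h(A\cup B)-h(B)$.

**Definition 2.2.** An *information function of capacity* $\lambda$ is a nondecreasing submodular function $h$, with $h(\emptyset)=0$, such that:

1. $h$ is invariant under spatial translations;
2. $h(\{u\})\le\lambda$ for every initial cell $u$;
3. $h(\{(t,u)\}\mid[u-t,u+t])=0$ for every observation $(t,u)$.

Property 3 expresses the finite speed of propagation. Monotonicity and submodularity imply that $h(A\mid B)$ is nonnegative, subadditive in $A$, and nonincreasing in $B$.

**Example 2.3 (Entropy).** Let $X_0$ have a translation-invariant law on $\Sigma^{\mathbb Z}$ and evolve by (1). The joint entropy of the variables indexed by $A$ is an information function of capacity $\log q$.

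### 2.3 A multiscale inequality

**Proposition 2.4.** *Let Assumption 2.1 hold and let $h$ be an information function of capacity $\lambda$. There exists $1\le\tau<\ell$ such that*
$$
h(\{(\tau,0)\}\mid\mathcal C_\tau)\le\eta\lambda .
$$

The proof tracks how much information about an interval of initial cells remains after observing the triangle that the interval determines. If the observations are hard to predict, this amount per cell drops by a fixed quantity whenever the interval doubles.

**Remark 2.5 (Related arguments).** The entropy of space-time regions of a cellular automaton was studied by Milnor [13]. Summing a cost over scales is a familiar way to prove lower bounds. It appears for tree layouts [3], priority encoding [1], and data structures [17]. Proposition 2.4 uses such a sum to bound a prediction error from above.

## 3 Forecasting with a short memory

### 3.1 Cone rules on the line

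Our predictors read a truncated past cone. This is the input used in [9], [22], and in the cone-shaped spatio-temporal embedding of [5].

**Definition 3.1.** A *cone rule* of speed $c$ and depth $\ell$ is a function $g:\{0,1\}^{\mathcal C_\ell}\to[0,1]$. It forecasts
$$
p_t(v)=g\big((Y_{t-\ell+s}(v+u))_{(s,u)\in\mathcal C_\ell}\big).
$$
We call the argument of $g$ the *context* of $(t,v)$.

**Theorem 3.2 (One local rule for all orbits and all sizes).** *Let $d=1$ and let Assumption 2.1 hold. For every system with at most $q$ states, there exists a cone rule $g$ such that*
$$
L_T(g,x)\le\ell+\eta\,T\log q\qquad\text{for all }N,\ T\text{ and }x\in\Sigma^{V_N}.\tag{2}
$$
*In particular, for $c=2$ and every $\ell\ge2$, there exists a cone rule with*
$$
L_T(g,x)\le\ell+\frac{32\,T\log q}{\log\ell}\qquad\text{for all }N,\ T\text{ and }x.\tag{3}
$$

Other information functions give versions for noisy observations and for real states.

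**Corollary 3.3.** *Let $d=1$ and let Assumption 2.1 hold.*

*(i) Noisy observations. Let the law of $X_0$ on $\Sigma^{\mathbb Z}$ be invariant under translations and under the dynamics. Let each $Y_t(v)$ be the output of an independent use of a fixed finite channel with input $X_t(v)$. Then, for $t\ge\ell$,*
$$
H(Y_t(v)\mid\text{context of }(t,v))-H(Y_t(v)\mid X_t(v))\le\eta\log q .
$$

*(ii) Linear systems. Let $X_t(v)\in\mathbb R^K$ for $v\in V_N$, with*
$$
X_{t+1}(v)=\sum_{|e|\le1}A_{v,e}X_t(v+e),\qquad Y_t(v)=a_v^\top X_t(v),
$$
*where the site-dependent matrices and vectors are arbitrary. At all but a fraction $\eta K$ of the sites $v$, a linear function of the context, depending on $v$, equals $Y_t(v)$ for every initial state and every $t\ge\ell$.*

*(iii) Polynomial systems. Consider (1) on $\mathbb Z$, with $\Sigma=\mathbb R^K$ and polynomial maps $f$ and $\phi:\mathbb R^K\to\mathbb R$. Regard the observations as polynomials in $X_0$. If $\eta K<1$, there exists $\tau<\ell$ such that $Y_\tau(0)$ is algebraic over the field generated over $\mathbb R$ by the observations in $\mathcal C_\tau$.*

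Part (i) compares the best cone predictor, in logarithmic loss, with a predictor that knows the hidden state. In part (iii), the cone determines the next observation up to finitely many values, outside a proper algebraic set of initial states. For $c=2$, the depth $\ell=2^{8K+5}$ suffices, whatever the degrees of $f$ and $\phi$.

### 3.2 Optimal memory and mistake bounds

**Theorem 3.4 (Memory).** *For every $d\ge1$, there exist $q_0$ and $\kappa>0$ such that, for $q\ge q_0$, $N\ge1$ and $2\le\ell\le\kappa N^d\log q$,*
$$
E_1(\ell,N,q)\asymp\min\Big\{1,\frac{\log q}{\log\ell}\Big\},\qquad E_d(\ell,N,q)\ge\frac1{3\cdot2^d}\quad(d\ge2).
$$
*Each lower bound holds on one periodic orbit, simultaneously for all rules of memory $\ell$. Moreover, $E_d(\ell,N,q)\le N^d\log q/\ell$ for all values of the parameters.*

The lower bounds therefore persist if the rule is trained on an unlimited amount of data from the orbit that it has to forecast. The next result removes the restriction on the memory.

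**Theorem 3.5 (Mistakes).** *For every $d\ge1$, there exist $q_0$ and $\kappa>0$ such that, for $q\ge q_0$, $N\ge1$ and $T\ge2$,*
$$
M_d(T,N,q)\asymp
\begin{cases}
\min\{T,\ T\log q/\log T,\ N\log q\},&d=1,\\[2pt]
\min\{T,\ N^d\log q\},&d\ge2.
\end{cases}
$$
*If $d\ge2$, $N$ is a power of two and $T\le\kappa N^d\log q$, then $M_d(T,N,q)=T/2$.*

For small $\varepsilon$, reaching error rate $\varepsilon$ uniformly in $N$ thus takes $q^{\Theta(1/\varepsilon)}$ frames on the line. In higher dimensions it takes $\Theta(N^d\log q/\varepsilon)$ frames.

**Remark 3.6 (Why does the counting bound not suffice?).** The bound of [23] applies to the *joint* logarithmic loss of a frame. Divided by the number of sites, it gives $\log q/\ell$, which does not depend on $N$. By the chain rule, however, this is the loss of a predictor that sees the true values at the lexicographically earlier sites of the same frame.

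With that feedback, at most $\ln q$ mistakes per site are ever needed, in any dimension; see Lemma A.1. A forecast of the next frame has no such feedback. In our planar example, each frame carries only one bit, and every forecaster is nevertheless wrong half of the time at every site. A related gap between lexicographic and ordinary conditioning arises in the study of filter stability [19, Section 4].

**Remark 3.7 (Can the dynamics be random?).** For random dynamics, local rules can be far from optimal already on the line. The following is a variant of the example in [19, Section 3].

Let $\xi_t(v)$ be independent fair bits, except that $\xi_t(0)=0$. Observe the pair
$$
Y_t(v)=\big(\xi_{t-1}(v)\oplus\xi_{t-1}(v+1),\ \xi_{t-2}(v)\big).
$$
This process is generated by a local random rule with a bounded number of states. The second coordinate of $Y_{t+1}(v)$ is the sum modulo two of the first coordinates of $Y_t(0),\dots,Y_t(v-1)$. A global rule therefore predicts it without error.

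Now suppose that $0\notin[v-r,v+r+1]$. Flipping $\xi_{t-1}$ on this interval flips the target, and it preserves all observations up to time $t$ within distance $r$ of $v$. Every predictor using only those observations errs with probability $1/2$.

## 4 Forecasting an unknown system

Suppose first that only $q$ is known. There are at most $n=q^{q^{3^d}}2^q$ systems on a fixed alphabet of size $q$, and we can regard their optimal forecasters as experts. For losses in $[0,1]$, the Hedge algorithm with parameter $1/2$ has total loss at most $(2\ln2)L^*+2\ln n$, where $L^*$ is the loss of the best expert [8]. Hence, the upper bounds of Theorem 3.5 hold for an unknown system, up to an additive constant independent of $N$ and $T$.

On the line, a simpler method needs no knowledge of $q$. Fix $c=2$ and a depth $\ell\ge2$.

**Application steps:**

1. For each context, keep the number of its occurrences in earlier frames and the number of those followed by a one.
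2. At each site of the next frame, predict the majority value for its context. Predict one in case of a tie.
3. Observe the frame and update the counts.

**Proposition 4.1.** *For every system on the line with at most $q$ states, and all $N$, $x$ and $T\ge1$, this forecaster satisfies*
$$
L_T\le\frac{128\,T\log q}{\log\ell}+4\ell+4\cdot2^{5\ell^2}(1+\ln T).
$$

The method uses one table lookup and one update per site and frame. With $\ell=\lfloor\sqrt{(\log T)/10}\rfloor$, its error rate is $O(\log q/\log\log T)$ as $T\to\infty$, uniformly in $N$. By Theorem 3.5, no method has an error rate that vanishes uniformly in $N$ when $d\ge2$.

## 5 Conclusions

We have determined the memory and the number of frames needed to forecast a partially observed cellular automaton. On the line, every such system admits an approximate local evolution law, with a window independent of the system size. In higher dimensions, locality of the dynamics does not improve the worst-case order of the counting bounds.

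Our cones must be wider than the exact light cone, by an arbitrarily small factor, and we do not know whether $c=1$ is allowed. Also, the rule of Theorem 3.2 comes from a minimax argument. We do not claim an efficient algorithm with the optimal rate $\log q/\log T$.

## Appendix A. Proofs of the upper bounds

### A.1 Proofs of Section 2

*Proof of Proposition 2.4.* Write $a(\tau)=h(\{(\tau,0)\}\mid\mathcal C_\tau)$. For $n\ge1$, let $B_n=[0,2n)$ be an interval of initial cells, and let
$$
D_n=\{(s,u):\ 0\le s<n,\ s\le u<2n-s\}
$$
be the triangle of observations above it. If $(s,u)\in D_n$, then $[u-s,u+s]\subset B_n$. Hence $h(D_n\mid B_n)=0$. Define
$$
\psi_n=h(B_n\mid D_n).
$$

Let $D$ be the union of $D_n$ and its spatial translate by $2n$. Subadditivity, monotonicity in the conditioning, and translation invariance give
$$
h(B_{2n}\mid D)\le2\psi_n.\tag{4}
$$
Next, consider the vertical segment
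$$
\Gamma=\{(\tau,2n):\tau\in I_n\},\qquad I_n=\{\tau\in\mathbb Z:\ n+n/c\le\tau\le2n-1\}.
$$
We have $|I_n|=\lfloor\gamma n\rfloor$ and $D\cup\Gamma\subset D_{2n}$. Since $h(\Gamma\mid B_{2n})=0$,
$$
\begin{aligned}
h(B_{2n}\mid D)&=h(B_{2n}\cup\Gamma\mid D)\\
&=h(\Gamma\mid D)+h(B_{2n}\mid D\cup\Gamma)\ \ge\ h(\Gamma\mid D)+\psi_{2n}.
\end{aligned}\tag{5}
$$

Fix $\tau\in I_n$. Every $(s,u)\in D$ satisfies $s<n<\tau$ and
$$
|u-2n|\le n+(n-s)\le c(\tau-n)+c(n-s)=c(\tau-s).
$$
Thus, the translate of $\mathcal C_\tau$ by $2n$ contains $D$. It also contains the points of $\Gamma$ before time $\tau$. Adding the points of $\Gamma$ in temporal order, we obtain
$$
h(\Gamma\mid D)\ge\sum_{\tau\in I_n}a(\tau).\tag{6}
$$

Combining (4), (5) and (6) yields
$$
\frac1{4n}\sum_{\tau\in I_n}a(\tau)\le\frac{\psi_n}{2n}-\frac{\psi_{2n}}{4n}.
$$
Sum over $n=1,2,4,\dots,2^{J-1}$. The right-hand sides add up to at most $\psi_1/2\le\lambda$. All times on the left satisfy $1\le\tau<2^J\le\ell$, and their total weight is
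$$
\sum_{j=0}^{J-1}\frac{\lfloor\gamma2^j\rfloor}{4\cdot2^j}\ge\frac{\gamma J-2}4=\frac1\eta .
$$
One of these times therefore has $a(\tau)\le\eta\lambda$. ∎

### A.2 Proofs of Section 3

*Proof of Theorem 3.2.* Cone rules form a compact convex set. For each triple $\omega=(N_\omega,x_\omega,T_\omega)$, the function
$$
\Delta_\omega(g)=L_{T_\omega}(g,x_\omega)-\ell-\eta\,T_\omega\log q
$$
is affine and continuous in $g$, because the observations are binary. By compactness, it suffices to make $\Delta_\omega(g)\le0$ on an arbitrary finite family of triples. By the minimax theorem, it then suffices to find, for each probability vector $\pi$ on this family, a rule $g$ with $\sum_\omega\pi_\omega\Delta_\omega(g)\le0$.

Let $\bar T=\sum_\omega\pi_\omega T_\omega$. Draw a pair $(\omega,s)$, with $0\le s<T_\omega$, with probability $\pi_\omega/\bar T$. Take the configuration reached from $x_\omega$ at time $s$, rotate it by a uniform element of $V_{N_\omega}$, and extend it periodically to $\mathbb Z$. This defines a translation-invariant initial law. Example 2.3 and Proposition 2.4 give $\tau<\ell$ such that, under this law,
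$$
H\big(Y_\tau(0)\mid Y_{\mathcal C_\tau}\big)\le\eta\log q .
$$

Let $g$ output a most probable value of $Y_\tau(0)$ given $Y_{\mathcal C_\tau}$. We regard it as a cone rule that uses only the last $\tau$ frames. Every probability vector $\mu$ satisfies
$$
1-\max_y\mu(y)\le-\log\max_y\mu(y)\le H(\mu).
$$
Hence $g$ errs with probability at most $\eta\log q$.

Let $e_\omega(t)$ be the fraction of sites at which $g$ errs at time $t$ on the orbit of $x_\omega$. The last bound reads
$$
\sum_\omega\pi_\omega\sum_{t=\tau}^{\tau+T_\omega-1}e_\omega(t)\le\eta\,\bar T\log q .
$$
The frames before time $\tau$ cost at most $\ell$. This proves (2).

For $c=2$ and $J\ge8$, we have $\gamma J-2\ge J/4$, and so $\eta\le16/J\le32/\log\ell$. If $J<8$, then $\log\ell<8$ and (3) holds for every rule. ∎

*Proof of Corollary 3.3.* (i) Let $h(A)$ be the mutual information between $X_0$ and the variables indexed by $A$. It is nondecreasing and translation invariant. By conditional independence, it equals the joint entropy of these variables minus $\sum_{(t,u)\in A}H(Y_t(u)\mid X_t(u))$. It is therefore submodular and satisfies Definition 2.2 with $\lambda=\log q$. Moreover,
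$$
h(\{(\tau,0)\}\mid\mathcal C_\tau)=H(Y_\tau(0)\mid Y_{\mathcal C_\tau})-H(Y_\tau(0)\mid X_\tau(0)).
$$
Apply Proposition 2.4 and stationarity. Enlarging the cone to depth $\ell$ can only reduce the first entropy.

(ii) Extend the system periodically to $\mathbb Z$. An initial cell gives $K$ linear forms in $X_0\in\mathbb R^{KN}$, and an observation gives one. Let $h(A)$ be the dimension of their span, averaged over the $N$ translates of $A$. This is an information function of capacity $K$. The value $h(\{(\tau,0)\}\mid\mathcal C_\tau)$ is the fraction of sites $v$ at which $Y_\tau(v)$ lies outside the span of its cone. At every other site, we obtain a linear identity valid for all initial states. Time invariance extends it to all later times.

(iii) Let $h(A)$ be the transcendence degree over $\mathbb R$ of the field generated by the polynomials indexed by $A$. Transcendence degree is a matroid rank, so $h$ is an information function of capacity $K$. Its values are integers. The bound $\eta K<1$ therefore forces $h(\{(\tau,0)\}\mid\mathcal C_\tau)=0$. ∎

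We also need the standard counting bounds; compare [12] and [23].

**Lemma A.1.** *We have $M_d(T,N,q)\le N^d\ln q$ and $E_d(\ell,N,q)\le N^d\ln q/\ell$. If the sites are predicted one at a time and each value is revealed immediately, the expected number of mistakes per site can be kept at most $\ln q$.*

*Proof.* Let $n_t$ be the number of initial configurations consistent with $Y_0,\dots,Y_{t-1}$. Let $p_t(v)$ be the fraction of them that produce a one at $(t,v)$. At every site,
$$
|p_t(v)-Y_t(v)|\le1-\frac{n_{t+1}}{n_t}\le\ln\frac{n_t}{n_{t+1}} .
$$
Summing over $t$ proves the first claim. Updating the count after each site gives at most $N^d\ln q$ mistakes over all sites together, which is the last claim.

For the second claim, start a copy of the first forecaster at every time and run it for $\ell$ frames. Output the average of the $\ell$ active copies. From time $\ell$ on, this is a fixed function of the last $\ell$ frames. Each copy has total loss at most $N^d\ln q$ and weight $1/\ell$. ∎

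*Proof of the upper bounds in Theorems 3.4 and 3.5.* The constant forecast $1/2$ gives $E_d\le1/2$ and $M_d\le T/2$. Lemma A.1 gives the bounds involving $N$. Inequality (3) gives $E_1\le32\log q/\log\ell$. With $\ell=\lceil\sqrt T\rceil$, it also gives
$$
M_1\le2\sqrt T+\frac{64\,T\log q}{\log T}=O\Big(\frac{T\log q}{\log T}\Big).\qquad∎
$$

### A.3 Proofs of Section 4

*Proof of Proposition 4.1.* We use the usual analysis of follow-the-leader for the square loss [4, Chapter 3], with weights.

Fix a context. Let $w_t\in[0,1]$ be the fraction of sites having this context at time $t$, and let $W_t=\sum_{s\le t}w_s$. Consider only times with $w_t>0$. Let $\bar y_t$ be the mean observation at these sites. Let $\hat p_t$ be the mean over all earlier occurrences, with $\hat p_t=1/2$ if there are none. The forecaster thresholds $\hat p_t$ at $1/2$, so its number of mistakes is at most four times the square loss of $\hat p_t$.

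Let $Q_t$ be the square loss of $\bar y_t$ on these sites, divided by $N$. The corresponding loss of $\hat p_t$ is $Q_t+w_t(\hat p_t-\bar y_t)^2$. In the same frame, the cumulative loss of the best constant increases by
$$
Q_t+\frac{w_tW_{t-1}}{W_t}(\hat p_t-\bar y_t)^2 .
$$
The total difference is therefore at most
$$
\sum_t\frac{w_t^2}{W_t}\le\sum_tw_t\min\{1,1/W_t\}\le\int_0^T\min\{1,1/u\}\,du=1+\ln T .
$$

There are at most $2^{5\ell^2}$ contexts, since $|\mathcal C_\ell|=2\ell^2+3\ell$. Together, the best constants have square loss at most that of the rule $g$ in (3). This is in turn at most $L_T(g,x)$. ∎

## Appendix B. Proofs of the lower bounds

We use two classical results.

**Shift registers** [10]. For every $R\ge2$, there exist $\alpha_1,\dots,\alpha_R\in\mathbb F_2$, with $\alpha_R=1$, such that the recurrence
$$
b_i=\sum_{j=1}^R\alpha_jb_{i-j},\qquad i\in\mathbb Z,\tag{7}
$$
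has the following properties. Every choice of $b_0,\dots,b_{R-1}$ extends to exactly one solution. Every nonzero solution has period $2^R-1$ and contains each nonzero word of length $R$ exactly once per period. We fix such a recurrence for each order $R$.

**Firing squad synchronization** [25]. There exists a finite nearest-neighbor automaton, with general, quiescent and firing states, that acts as follows on every segment of $n\ge2$ cells with marked ends. If the leftmost cell starts as the general and the others start quiescent, then no cell fires before time $2n-2$, and all cells fire at that time.

### B.1 Broadcasting circuits

A *circuit of width* $K$ on a box $B\subset\mathbb Z^d$ places a vector $Z_t(v)\in\mathbb F_2^K$ of registers at each site. These evolve by
$$
Z_{t+1}(v)=\sum_{e\in\{-1,0,1\}^d:\ v+e\in B}A_{v,e}Z_t(v+e).
$$
The first register at each site is its output. The circuit *broadcasts* a sequence $(b_t)_{t\in\mathbb Z}$ if it has a two-sided trajectory on which every output equals $b_t$ at every time $t$.

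The next construction combines a systolic implementation of a recurrence [11] with the H-tree used to distribute clock signals [7].

**Lemma B.1.** *There exists $K$, depending only on the dimension of $B$, with the following property. Let $B$ be one of these boxes:*

*(a) a cube $[0,2^k)^d$, with $d\ge2$ and $k\ge1$;*

*(b) a strip $[0,2^kS)\times[0,S)$, with $S\ge2$ a power of two and $0\le k<S$.*

*Then a circuit of width $K$ on $B$ broadcasts every solution of (7) of order $R=2|B|$.*

*Proof.* **The source.** List the sites as $v_1,\dots,v_n$, with $n=|B|$, so that consecutive sites are adjacent. Place two registers $u_i,s_i$ at $v_i$. With the conventions $u_0=s_1$ and $s_{n+1}=0$, update them by
$$
u_i\leftarrow u_{i-1},\qquad s_i\leftarrow s_{i+1}+\alpha_{2i-1}u_{i-1}+\alpha_{2i}u_i .
$$
For a solution $b$, substitution shows that
$$
u_i(t)=b_{t-i},\qquad s_i(t)=\sum_{j=2i-1}^{2n}\alpha_jb_{t+i-1-j}
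$$
is a trajectory, with $s_1(t)=b_t$.

A *wire* along a lattice path places one new register at every site after the first, and each register copies its predecessor. It delays a signal by the length of the path. We will connect $s_1$ to all outputs by a tree of wires with a common total delay and a bounded number of registers per site. This suffices, because a time shift of a solution is again a solution.

**Case (a).** The center of a dyadic cube $a+[0,2^j)^d$, with $j\ge1$, is the site $a+2^{j-1}(1,\dots,1)$. We make three kinds of connections.

- Join $s_1$ to the center of $B$ along a shortest path.
- For every dyadic cube of side $2^j\ge4$, join its center to the centers of its $2^d$ children, changing one coordinate at a time. Each such wire has length $d\,2^{j-2}$ and stays in the parent cube.
- Let each output copy the signal arriving at the center of its dyadic cube of side two.

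All outputs have the same delay. It remains to bound the width.

Since $d\ge2$, every site on a wire of level $j$ has a coordinate that is not currently being changed. This coordinate is an odd multiple of $2^{j-1}$ or of $2^{j-2}$. A given site therefore meets wires of at most $2d$ levels. At each level, it belongs to one parent cube and meets at most $2^d$ wires. The width is bounded in terms of $d$.

**Case (b).** For $0\le j\le k$, divide the horizontal range into consecutive intervals of length $2^jS$. Assign to an interval $[a,a+2^jS)$ the node $(a+2^{j-1}S,\,j)$. This node lies in $B$, because $k<S$.

Join $s_1$ to the node of level $k$ along a shortest path. Join each node of level $j\ge1$ to its two children by moving along row $j$ and then one step down. Wires of one level have equal length, and different levels use different rows for their horizontal parts.

Finally, join each node of level zero vertically to the center of its $S\times S$ square. Inside each square, use the tree of case (a). The delays are again equal, and the width is bounded by an absolute constant. ∎

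### B.2 From circuits to cellular automata

**Lemma B.2 (Rescaling).** *Let a system have $q_*$ states and let $1\le\sigma\le m$ be integers. There exists a system with $2q_*^{m^d}$ states such that every two-sided orbit of the first system on $V_{mN}$ yields an orbit of the second on $V_N$, with observations*
$$
Y'_t(v)=\max\{Y_s(u):\ \sigma(t-1)<s\le\sigma t,\ u\in mv+[0,m)^d\}.
$$

*Proof.* A new cell stores a block of $m^d$ old cells and one observation bit. Since $\sigma\le m$, the next $\sigma$ states of this block are determined by the block and its neighbors. The new local map computes the last of these states and the displayed maximum. ∎

In the next lemma, $q_*$ is a constant depending only on $d$, specified in the proof. We let $m$ be the largest power of two with $2q_*^{m^d}\le q$. We choose $q_0$ so that $m\ge2^{10}$ for $q\ge q_0$. Then
$$
m^d\asymp\log q.\tag{8}
$$

**Lemma B.3.** *Let $q\ge q_0$ and $N\ge1$. If $d\ge2$, let $N_0$ be the largest power of two not exceeding $N$, and set $R=2(mN_0)^d$. If $d=1$, let $R$ be any power of two with $2^{10}\le R\le mN$.*

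*There exist a system with at most $q$ states, a set $U\subset V_N$ of density $\theta$, and a number $\rho=P/\sigma\ge1$, with $P$ an integer and $\sigma$ a power of two, such that the following holds. Every solution $b$ of (7) yields a periodic orbit with*
$$
Y_t(v)=\begin{cases}b_i,&v\in U\text{ and }t=\lceil i\rho\rceil,\\0,&\text{otherwise.}\end{cases}\tag{9}
$$
*For $d\ge2$, we have $\rho=1$ and $\theta=(N_0/N)^d\ge2^{-d}$. For $d=1$, we have $\theta\ge1/4$ and*
$$
\rho\le4\max\{1,(\log R)/m\}.\tag{10}
$$

*Proof.* **The case $d\ge2$.** Let each cell store a register vector of width $K$ together with its matrices $A_{v,e}$. The matrices never change. One local map, with a bounded number $q_*$ of states, then runs every circuit of width $K$. The observation is the first register.

Place the circuit of Lemma B.1(a) on a cube of side $mN_0$ in $V_{mN}$, and set all other registers and matrices to zero. Lemma B.2 with $\sigma=1$ gives the claim.

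**The case $d=1$.** Write $R=2^r$ with $r\ge10$, and let $S$ be the power of two with $r\le S<2r$. Since $2S^2<8r^2\le2^r$, there is an integer $k\ge0$ with $R=2^{k+1}S^2$. Also, $k<r\le S$. Lemma B.1(b) gives a broadcasting circuit on a strip of height $S$ with $R/2$ sites. We simulate it on the line, using $S+1$ steps for each circuit step.

*Layout.* Store the strip site $(a,j)$, with its matrices and registers, in the cell $aS+j$. The strip occupies the first half of a segment of $R$ cells. Its neighbor $(a+e_1,j+e_2)$ is stored at displacement $e_1S+e_2$.

*Clock.* Cover the first half of the segment by consecutive blocks of length $S/2+1$. These blocks fit inside the segment. Run a firing squad in each block, with permanent end markers. After firing, each cell returns in one step to its initial clock state. If all blocks have the same phase, all cells of the strip fire together with period $P=S+1$. We choose the phase so that they fire at the times $iP$, $i\in\mathbb Z$.

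*Transport.* Each strip cell has two additional vectors in $\mathbb F_2^K$, which form a right-moving and a left-moving track. When the clock is not firing, both tracks shift by one cell and the circuit registers stay fixed. When it is firing, the cell computes its next register vector and copies it to both tracks. Cells outside the strip keep their tracks equal to zero.

Exactly $S$ shifts occur between loading the tracks and the next firing. At that firing, the tracks in cell $p$ therefore hold the current vectors of the cells $p-S$ and $p+S$, whenever those cells belong to the strip. By reading itself and its two neighbors, cell $p$ obtains every vector at displacement $e_1S+e_2$ that its circuit update needs.

*Observation.* A strip cell shows its output register when it fires. All other observations are zero.

This describes one local map whose number of states $q_*$ is an absolute constant. The parameters $R$ and $S$ enter only through the initial configuration. Each solution $b$ gives a periodic two-sided orbit on which all strip cells show $b_i$ at time $iP$.

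Put $\lfloor mN/R\rfloor$ identical copies of the segment on $V_{mN}$ and leave the remaining cells idle. At least a quarter of all cells are strip cells. Apply Lemma B.2 with $\sigma=\min\{m,S\}$, and let $U$ be the set of blocks that contain a strip cell. Then $\theta\ge1/4$. Since $\sigma<P$, each new time step contains at most one firing, which gives (9). Finally,
$$
\rho=\frac{S+1}{\min\{m,S\}}\le2\max\{1,S/m\}\le4\max\{1,r/m\}.\qquad∎
$$

### B.3 Proofs of Section 3

*Proof of the lower bounds in Theorem 3.4.* Use Lemma B.3 with a nonzero solution $b$, and suppose that $\ell<R$.

The $\ell$ frames before time $\lceil i\rho\rceil$ display at most $\ell$ terms of $b$. The relative times of these displays depend only on $i$ modulo $\sigma$. For all large $i$, the forecast at a fixed site $v\in U$ is therefore a function of
$$
(i\bmod\sigma,\ b_{i-R+1},\dots,b_{i-1}).
$$

The numbers $\sigma$ and $2^R-1$ are coprime. Over $\sigma(2^R-1)$ consecutive indices, each pair consisting of a residue and a nonzero word $(b_{i-R+1},\dots,b_i)$ thus occurs exactly once. Fix a residue and a nonzero prefix of length $R-1$. Both values of $b_i$ occur with the same forecast, and the two losses sum to one. The average loss per display is consequently at least
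$$
\frac{2^{R-1}-1}{2^R-1}\ge\frac13 .
$$
Every rule of memory $\ell$ therefore has error rate at least $\theta/(3\rho)$ on this orbit.

For $d\ge2$, (8) gives $R\asymp N^d\log q$. The claim follows for small enough $\kappa$.

For $d=1$, choose $\kappa$ so that $\ell\le mN/2$. Let $R$ be the smallest power of two with $R\ge2^{10}$ and $R>\ell$. Then $R\le\max\{2^{10},2\ell\}\le mN$, and (10) gives $\rho\le8\max\{1,(\log\ell)/m\}$. The error rate is at least $\frac1{96}\min\{1,m/\log\ell\}$, and (8) concludes the proof. ∎

*Proof of the lower bounds in Theorem 3.5.* Use Lemma B.3 with $b$ uniform among all solutions. The bits $b_0,\dots,b_{R-1}$ are independent and fair. The frames from time zero to time $\lceil i\rho\rceil-1$ depend only on $b_0,\dots,b_{i-1}$. For each $0\le i<R$, every forecaster thus has expected loss at least $\theta/2$ at time $\lceil i\rho\rceil$. It follows that
$$
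M_d(T,N,q)\ge\frac\theta2\min\Big\{R,\ \Big\lfloor\frac{T-1}\rho\Big\rfloor+1\Big\}.\tag{11}
$$

For $d\ge2$, the right-hand side is $\frac\theta2\min\{R,T\}$, with $R\asymp N^d\log q$. If $N$ is a power of two, then $\theta=1$. For $T\le R$, the bound is then $T/2$, which the constant forecast attains.

For $d=1$, let $R$ be the largest power of two not exceeding $\max\{2^{10},\min\{T,mN\}\}$. Then $2^{10}\le R\le mN$ and $R\ge\frac12\min\{T,mN\}$. By (10), $\rho\le4\max\{1,(\log T)/m\}$. The second entry of the minimum in (11) is at least $T/(2\rho)$. Hence
$$
M_1(T,N,q)\ge\frac1{64}\min\Big\{T,\ \frac{Tm}{\log T},\ mN\Big\},
$$
and (8) concludes the proof. ∎
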